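# Spectral Sparsification in Graph Streams with Toggled or Repeated Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahn, Guha and McGregor bounded the effective resistance $r_e$ of an edge in a simple, unweighted graph by $O(n^{2/3})$ over its edge connectivity. They deduced a one-pass algorithm for spectral sparsification in $\tilde O(\epsilon^{-2}n^{5/3})$ space. We strengthen their inequality: the endpoints of $e$ are separated by a cut with $O((n/r_e)^{2/3})$ edges, of which only $O(1/r_e)$ touch $e$.

This yields a one-pass algorithm that uses $\tilde O(\epsilon^{-2}n+\epsilon^{-2/3}n^{4/3})$ bits and works even in XOR streams, where an update toggles an edge without saying whether it is an insertion or a deletion. The known near-linear-space algorithms do not apply to such streams. For $n^{-1/2}\le\epsilon\le1/100$, we prove that our bound is optimal, up to polylogarithmic factors, among all one-pass algorithms that handle XOR streams of length $n^4$.

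We also sparsify the simple graph underlying a stream with repeated insertions and deletions. If the final multiplicities are at most $W\le\mathrm{poly}(n)$, both the bound above and $\tilde O(\epsilon^{-2}n+\epsilon^{-1}nW)$ bits suffice. Thus the near-linear bound known for $W=1$, which we do not improve, extends to $W\le1/\epsilon$.

## 1 Introduction

We begin with an inequality. Let $e=st$ be an edge of a simple, unweighted graph $G$ on $n$ nodes. Write $r_e$ for its effective resistance and $\lambda_e$ for the size of a minimum $s$-$t$ cut. Ahn, Guha and McGregor [2] proved that $r_e=O(n\lambda_e^{-3/2})$, and hence that $r_e=O(n^{2/3})/\lambda_e$. Their bound is tight, but it treats all cut edges alike. It pays to count separately the cut edges that touch $e$. Define

$$\mu_e=\min_{s\text{-}t\text{ cuts}}\ \max\Big\{\text{number of cut edges incident to } s \text{ or } t,\ \sqrt{\text{number of cut edges}}\Big\},$$

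so that $\sqrt{\lambda_e}\le\mu_e\le\lambda_e$. We find a single cut that implies both the bound of [2] and the new tight bound

$$r_e\le 9n^{1/3}/\mu_e .$$

This matters for streaming because the algorithm of [2] recovers $e$ by storing about $\lambda_e$ spanning forest sketches per node. We show that about $\mu_e$ are enough.

**Graph Sparsification.** Let $L_G$ be the Laplacian of $G$. A weighted subgraph $H$ is an *$\epsilon$-spectral sparsifier* [19] if

$$(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G .$$

Such a subgraph approximates every cut, and so is also a sparsifier in the sense of Benczúr and Karger [5]. Sampling edges by effective resistance produces one [18]. Batson, Spielman and Srivastava [4] showed that every weighted graph has one with $O(\epsilon^{-2}n)$ edges, computable in polynomial time.

**Dynamic Graph Streams and Sketches.** We consider the following family of streams.

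**Definition 1 (Streams and Sketches).** *A stream makes additive updates to a vector $f$, initially zero, that is indexed by the pairs of nodes in $V=[n]$. It defines the simple, unweighted graph $G$ whose edges are the pairs with $f_e\ne0$ at the end. In an* XOR stream *the entries lie in $\mathbb F_2$. In a* $W$-bounded stream *they are integers, and $|f_e|\le W$ at the end. A* sketch *is a random linear function of $f$.*

Ordinary streams of insertions and deletions are $1$-bounded, and they are also a special case of XOR streams. XOR streams are studied in [10, 12, 20]. Larger values of $W$ arise when an edge can be reported several times.

By space we mean the number of bits stored while reading the stream, including random seeds. The notation $\tilde O$ hides factors polylogarithmic in $n$. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$. Throughout, $n^{-1/2}\le\epsilon\le1/2$; for smaller $\epsilon$ one can store all of $f$.

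For ordinary streams, Kapralov et al. [13] reduced the $\tilde O(\epsilon^{-2}n^{5/3})$ space of [2] to $\tilde O(\epsilon^{-2}n)$, as conjectured in [2]. Near-linear recovery time followed in [14]. These algorithms combine counters with real coefficients and need to know the sign of each update. The algorithm of [2] is also stated for ordinary streams, but it is assembled from connectivity sketches, which can be implemented over any prime field. It therefore extends to XOR streams, where we know of no better earlier bound. We prove the following for one-pass algorithms.

1. For XOR streams, $\tilde O(\epsilon^{-2}n+\epsilon^{-2/3}n^{4/3})$ bits suffice (Theorem 3).
2. For $\epsilon\le1/100$, every algorithm that handles XOR streams of length $n^4$ needs $\Omega(\epsilon^{-2}n+\epsilon^{-2/3}n^{4/3}/\log n)$ bits (Theorem 5). The first term is from [3] and the second is new. So the conjecture of [2] fails for XOR streams, and the right exponent is $4/3$.
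3. For $W$-bounded streams with $W\le\mathrm{poly}(n)$, $\tilde O(\epsilon^{-2}n+n\min\{W/\epsilon,\ (n/\epsilon^2)^{1/3}\})$ bits suffice (Theorems 3 and 4). At $W=1$ this only matches [13], up to polylogarithmic factors.

The closest earlier work concerns real-valued sketches. Filtser, Kapralov and Nouri [9] sketched random induced subgraphs to build spanners. Chen, Khanna and Li [7] used this idea to sparsify the graph *weighted by* $f$ with $\tilde O(\epsilon^{-4}n^{6/5})$ measurements. They observed that sampling nodes can disconnect the endpoints of a long edge in a layered graph, and Corollary 2 below is a statement of this kind for every simple graph. Chen, Chen and Yang [6] proved that the exponent $6/5$ is optimal for that problem. Our lower bound uses randomly labelled layers, as in [6, 7, 9]. From [6] it also takes the ideas of adding a separate clique and of averaging rank over a random clique.

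## 2 Separating Cuts vs. Effective Resistance

We cut the graph at a level set of the electrical potential, a standard device (see, e.g., [17]). The *energy* of $x\in\mathbb R^V$ is $x^TL_Gx=\sum_{uv\in G}(x_u-x_v)^2$. We use two basic facts about an edge $e=st$:

1. The minimum energy subject to $x_s=0$ and $x_t=1$ is $1/r_e$.
2. $r_e\le1$.

**Lemma 1.** *Suppose $x_s=0$, $x_t=1$ and $x$ has energy at most $\mathcal E$. Then at most $9\mathcal E$ edges have the form $sv$ with $x_v\ge1/3$ or $tv$ with $x_v\le2/3$.*

*Proof.* Each such edge contributes at least $1/9$ to the energy. □

**Theorem 1.** *For every edge $e=st$ of a simple, unweighted graph, some $s$-$t$ cut has at most $21(n/r_e)^{2/3}$ edges, of which at most $9/r_e$ are incident to $s$ or $t$.*

*Proof.* Let $x$ attain the minimum energy $\mathcal E=1/r_e$. Choose $\tau$ uniformly from $[1/3,2/3]$ and cut between $\{v:x_v<\tau\}$ and its complement. By Lemma 1, the second bound holds for every $\tau$.

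Let $\delta=\frac12(\mathcal E/n^2)^{1/3}$. Call an edge $uv$ *long* if $|x_u-x_v|>\delta$, and call a node $v$ *near* if $|x_v-\tau|\le\delta$. A long edge is cut with probability at most $3|x_u-x_v|\le3(x_u-x_v)^2/\delta$. So the expected number of long cut edges is at most $3\mathcal E/\delta$. The expected number of near nodes is at most $6\delta n$.

Divide each of these two counts by the bound on its expectation. The two ratios have expected sum at most $2$, so for some $\tau$ both are at most $2$. A cut edge that is not long joins two near nodes on opposite sides of the cut. As $G$ is simple, the size of this cut is at most

$$\frac{6\mathcal E}{\delta}+\frac{(12\delta n)^2}{4}=12(n\mathcal E)^{2/3}+9(n\mathcal E)^{2/3}.\qquad\square$$

**Corollary 1.** *In a simple, unweighted graph, $\mu_e\le\max\{9/r_e,\ 5(n/r_e)^{1/3}\}$. Moreover, $r_e\le9n^{1/3}/\mu_e$ and $r_e\le21n^{2/3}/\lambda_e$.*

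*Proof.* Apply Theorem 1 and use $r_e\le1$. □

We next explain the role of $\mu_e$. Let $h:V\to[Q]$ be a $4$-wise independent uniform hash function. The *type* of a pair $uv$ is the multiset $\{h(u),h(v)\}$. The edges of $G$ of one type form a *piece*. For any two distinct pairs,

$$\mathbb P[\text{same type}]\le\begin{cases}1/Q&\text{if they share a node,}\\ 2/Q^2&\text{if they are disjoint.}\end{cases}\tag{1}$$

**Corollary 2.** *If $Q\ge4\mu_e$, then $e$ is a bridge of its piece with probability at least $1/2$.*

*Proof.* Take a cut that attains $\mu_e$. By (1), the expected number of other cut edges with the same type as $e$ is at most $\mu_e/Q+2\mu_e^2/Q^2\le3/8$. If there are none, then $e$ is a bridge of its piece. □

### 2.1 A Tight Example

A layered graph like that of [2] shows that the factor $n^{1/3}$ is needed. Take $\ell=b^2+1$ layers $B_1,\dots,B_\ell$ of $b$ nodes each, and join consecutive layers completely. Join $s$ to all of $B_1$, join $t$ to all of $B_\ell$, and add $e=st$. Then $n=\Theta(b^3)$. The potential with $x_s=0$, $x_t=1$ and value $(i-1)/(\ell-1)$ on $B_i$ has energy $2$, so $r_e\ge1/2$.

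Suppose an $s$-$t$ cut has fewer than $b/2$ edges incident to $s$ or $t$. Then the side of $s$ contains more than half of $B_1$ and less than half of $B_\ell$. Consider the last layer of which it contains more than half. At least $b^2/4$ edges between this layer and the next are cut. Hence $\mu_e\ge b/2$, and $r_e=\Omega(n^{1/3})/\mu_e$.

## 3 Spectral Sparsification

We need a matrix form of the sampling theorem of [18]. The observation that limited independence suffices is due to Doron et al. [8].

**Theorem 2.** *For every constant $c$ there is a constant $c_0$ such that the following holds for $0<\eta\le1$ and $\kappa\ge c_0\eta^{-2}\ln n$. Let $M$ and $\{M_e\}$ be positive semidefinite matrices of order at most $n$ with $\sum_eM_e\preceq M$. Let $p_e\in(0,1]$ satisfy $p_e=1$ or $M_e\preceq(3p_e/\kappa)M$. If the $\xi_e$ are $\lceil c_0\ln n\rceil$-wise independent indicators with means $p_e$, then with probability at least $1-n^{-c}$,*

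$$-\eta M\preceq\sum_e(\xi_e/p_e-1)M_e\preceq\eta M .$$

*Proof.* Restrict to the range of $M$ and normalize so that $M=I$. Call the sum $X$. Its terms are centered and have norm at most $3/\kappa$, and their second moments sum to at most $(3/\kappa)I$. Under full independence, the matrix Bernstein inequality [21] gives $\mathbb P[\|X\|\ge z]\le2n\exp(-\kappa z^2/(6+2z))$.

Integrating, $(\mathbb E\operatorname{tr}X^k)^{1/k}=O(\sqrt{k/\kappa}+k/\kappa)$ for even $k\ge\ln n$. Since $\operatorname{tr}X^k$ has degree $k$ in the $\xi_e$, this bound only needs $k$-wise independence. Apply Markov's inequality with $k=\Theta((c+1)\ln n)$. □

Write $\chi_e=\mathbf 1_t-\mathbf 1_s$ and $L_e=\chi_e\chi_e^T$ for $e=st$. Recall that $L_e\preceq r_eL_G$ for every edge $e$. Our first algorithm gives the following.

**Theorem 3.** *Let $q\le\mathrm{poly}(n)$ be prime and let $f$ have entries in $\mathbb F_q$. There is an $\mathbb F_q$-linear sketch of $\tilde O(\epsilon^{-2}n+\epsilon^{-2/3}n^{4/3})$ bits from which, with high probability, an $\epsilon$-spectral sparsifier of $G$ with $O(\epsilon^{-2}n)$ edges can be computed in polynomial time. Each update takes $\tilde O(1)$ time.*

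Taking $q=2$ covers XOR streams. Taking $W<q\le2W$ covers $W$-bounded streams with $W\le\mathrm{poly}(n)$.

### 3.1 Recovering and Sampling Edges

We use one existing algorithm.

**FOREST** [1]. This is a linear sketch with $\tilde O(1)$ bits per node and $\tilde O(1)$ update time. With high probability it returns a spanning forest, together with the values $f_e$ on its edges.

FOREST runs Borůvka's algorithm on sums of signed incidence vectors. All it needs is a linear sketch that finds a nonzero entry of a vector $a$, and this is available over $\mathbb F_q$ by the usual construction. Subsample the coordinates pairwise independently at rates $1,1/2,1/4,\dots$. At each rate store $\sum a_j$, $\sum a_j\alpha_j$ and $\sum a_jz^j$ in an extension field of sufficiently large polynomial size, where the $\alpha_j$ are distinct and $z$ is random. With constant probability, some rate isolates one nonzero entry. The first two sums then identify it, and the third rejects false answers with high probability. We repeat this $O(\log n)$ times.

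**Lemma 2.** *For $1\le\kappa\le\mathrm{poly}(n)$ there is an $\mathbb F_q$-linear sketch HEAVY with $\tilde O(n\kappa+n^{4/3}\kappa^{1/3})$ bits and $\tilde O(1)$ update time. With high probability it returns a set of edges, with their values, that includes every edge with $r_e\ge1/\kappa$.*

*Proof.* Let $Q$ be the least power of two that is at least $36\kappa+20(n\kappa)^{1/3}$. Choose $h:V\to[Q]$ and run FOREST on every piece. Each node takes part in $Q$ pieces and each pair belongs to one type. So the space is $\tilde O(nQ)$, and an update affects one copy of FOREST.

By Corollaries 1 and 2, an edge with $r_e\ge1/\kappa$ is a bridge of its piece with probability at least $1/2$. In that case it lies in every spanning forest of the piece. Return the union of the forests from $O(\log n)$ independent repetitions. □

We now alternately keep the high-resistance edges and discard half of the rest, following Koutis and Xu [15]. Let $d=\Theta(\log n)$ be sufficiently large, and put $\eta=\epsilon/(8d)$ and $\kappa=c_0\eta^{-2}\ln n$. Let $\xi^1,\dots,\xi^d$ be independent families of $\lceil c_0\ln n\rceil$-wise independent fair bits, indexed by pairs. Let $P_i$ be the set of pairs with $\xi^1_e=\dots=\xi^i_e=1$.

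1. **During the stream.** For $0\le i<d$, maintain an independent copy of HEAVY on the restriction of $f$ to $P_i$.
2. **After the stream.**
   - For $i=0,\dots,d-1$, subtract from copy $i$ the known values of the edges of $F_0\cup\dots\cup F_{i-1}$ that lie in $P_i$. Decode that copy to obtain $F_i$.
   - Give the edges of $F_i$ weight $2^i$, and apply [4] with accuracy $\epsilon/4$ to their union.

*Proof of Theorem 3.* Let $G_i=(G\cap P_i)\setminus(F_0\cup\dots\cup F_{i-1})$. This graph is independent of the randomness in copy $i$. So with high probability $F_i\subseteq G_i$, and every edge of $G_i\setminus F_i$ has resistance below $1/\kappa$ in $G_i$. Put

$$N_i=\sum_{j<i}2^jL_{F_j}+2^iL_{G_i},\qquad\text{so that}\qquad N_{i+1}-N_i=2^i\sum_{e\in G_i\setminus F_i}(2\xi^{i+1}_e-1)L_e .$$

The family $\xi^{i+1}$ is independent of $G_i$ and $F_i$. Apply Theorem 2 with $M=L_{G_i}$, $M_e=L_e$ and $p_e=1/2$. Since $2^iL_{G_i}\preceq N_i$, it gives $(1-\eta)N_i\preceq N_{i+1}\preceq(1+\eta)N_i$ with high probability.

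We have $N_0=L_G$, and $G_d$ is empty with probability at least $1-n^22^{-d}$. Hence the weighted union of the $F_i$ is an $(\epsilon/4)$-spectral sparsifier, and the output is an $\epsilon$-spectral sparsifier. The resource bounds follow from Lemma 2, as $\kappa=\tilde O(\epsilon^{-2})$. □

### 3.2 Small Multiplicities

Over the integers, we do not need $e$ to be a bridge. It is enough that the other edges of its piece contribute little noise. We combine this observation with the chain of regularized Laplacians of Li, Miller and Peng [16], as used in [13].

**Theorem 4.** *For $W$-bounded streams with $W\le\mathrm{poly}(n)$, there is a linear sketch of $\tilde O(\epsilon^{-2}n+\epsilon^{-1}nW)$ bits from which, with high probability, an $\epsilon$-spectral sparsifier of $G$ with $O(\epsilon^{-2}n)$ edges can be computed in polynomial time.*

Put $\eta=\epsilon/4$ and $\kappa=c_0\eta^{-2}\ln n$.

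**Lemma 3.** *Let $K=L_G+\gamma I$ with $0<\gamma\le n$. There is a linear sketch of $\tilde O(n\kappa+nW\sqrt\kappa)$ bits with the following property. Given any $\tilde K$ that is independent of the sketch's randomness and satisfies $K/3\preceq\tilde K\preceq3K$, it yields with high probability a weighted subgraph $H$ with $-\eta K\preceq L_H-L_G\preceq\eta K$.*

*Proof.* *The sketch.* For $0\le j\le\lceil\lg3n\rceil$, let $P_j$ be nested sets of pairs, sampled $\lceil c_0\ln n\rceil$-wise independently at rate $2^{-j}$. Let $Q$ be the least power of two that is at least $864\kappa+84W\sqrt\kappa$. For each $j$, repeat the following $O(\log n)$ times independently. Choose $h:V\to[Q]$, and choose signs $\sigma_{uv}=-\sigma_{vu}$ that are pairwise independent across pairs. Store the $nQ$ counters

$$c_{v,a}=\sum_{u:\ h(u)=a,\ uv\in P_j}\sigma_{vu}f_{uv}.$$

Their final values are at most $nW$ in magnitude, so they can be stored modulo $2nW+1$.

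*The sample.* For each pair $e$, put $\rho_e=\chi_e^T\tilde K^{-1}\chi_e$. Since $K\preceq2nI$, we have $\rho_e\ge1/(3n)$. Let $p_e=2^{-j(e)}$ be the least power of two that is at least $\min\{1,\kappa\rho_e\}$. Let $H$ contain each edge $e\in G\cap P_{j(e)}$, with weight $1/p_e$. As $L_e\preceq3\rho_eK$, Theorem 2 shows that $H$ has the required property. It remains to determine $f_e$ for each pair $e=st$ that lies in $P_j$, where $j=j(e)$.

*Determining $f_e$.* The vector $\tilde K^{-1}\chi_e/\rho_e$ has energy at most $3/\rho_e\le6\kappa/p_e$ in $G$, and its entries at $t$ and $s$ differ by $1$. Shift it to vanish at $s$ and truncate its entries to $[0,1]$. Call the result $x$. Apply Theorem 2 to the scalars $M_{uv}=(x_u-x_v)^2$ and $M=6\kappa/p_e$, with all sampling probabilities equal to $p_e$. With high probability, $x$ has energy at most $12\kappa$ in $G\cap P_j$.

Let $y$ be $3x-\mathbf 1$ truncated to $[0,1]$. Then $y_s=0$, $y_t=1$, and $y$ has energy at most $108\kappa$ in $G\cap P_j$. By Lemma 1, $y$ differs across at most $108\kappa$ edges of $G\cap P_j$ that are incident to $s$ or $t$.

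Sum $y_vc_{v,a}$ over all $(v,a)$ for which $\{h(v),a\}$ is the type of $e$. The result is

$$Y=\sum_{uv\in P_j\text{ with the type of }e}\sigma_{vu}f_{uv}(y_v-y_u).$$

The pair $e$ contributes $\sigma_{ts}f_e$. By (1), the other pairs incident to $s$ or $t$ all contribute zero, except with probability $108\kappa/Q\le1/8$. Also by (1), the total contribution of the pairs disjoint from $e$ has second moment at most $216\kappa W^2/Q^2\le1/32$. Its magnitude is therefore below $1/2$, except with probability $1/8$.

Thus the integer nearest to $\sigma_{ts}Y$ is $f_e$ with probability at least $3/4$. A majority vote over the repetitions is correct for all pairs with high probability. □

*Proof of Theorem 4.* Let $\gamma_i=n2^{-i}$ and $K_i=L_G+\gamma_iI$, for $i=0,1,\dots$ up to the first $i$ with $\gamma_i\le n^{-2}$. Keep an independent copy of the sketch of Lemma 3 for each $i$. Decode copy $0$ with $\tilde K=nI$. After obtaining $H_i$, decode copy $i+1$ with $\tilde K=L_{H_i}+\gamma_iI$. This is a valid choice because $K_{i+1}\preceq K_i\preceq2K_{i+1}$ and $\eta\le1/8$.

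The nonzero eigenvalues of $L_G$ are at least $n^{-2}$. The Laplacian of any subgraph vanishes on the kernel of $L_G$. Hence the last $H_i$ is an $(\epsilon/2)$-spectral sparsifier. Apply [4] with accuracy $\epsilon/4$. □

## 4 A Matching Lower Bound

**Theorem 5.** *Let $n$ be sufficiently large and $n^{-1/2}\le\epsilon\le1/100$. Suppose a randomized one-pass algorithm returns an $\epsilon$-spectral sparsifier with probability at least $3/4$ on every XOR stream of length at most $n^4$. Then it uses $\Omega(\epsilon^{-2}n+\epsilon^{-2/3}n^{4/3}/\log n)$ bits.*

We first reduce to linear sketches. We then show that a small sketch cannot see most of the pairs joining the two ends of a random layered graph.

### 4.1 From Algorithms to Sketches

The next lemma and its proof are due to Hosseini, Lovett and Yaroslavtsev [10], who treat Boolean and real-valued functions. We include the argument because our output is a graph. Identify graphs with vectors in $\mathbb F_2^m$, where $m=\binom n2$.

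**Lemma 4.** *If the algorithm of Theorem 5 uses $S$ bits, then there is a random matrix $\Phi$ over $\mathbb F_2$ with at most $3(S+1)$ rows such that, for every graph $g$, an $\epsilon$-spectral sparsifier can be computed from $\Phi g$ with probability $3/4-o(1)$.*

*Proof.* Put $T=3m$ and choose $z_1,\dots,z_T\in\mathbb F_2^m$ independently and uniformly. Feed the algorithm these batches of toggles, followed by the batch $g+z$, where $z=\sum_iz_i$. This stream defines $g$ and has length at most $n^4$.

Condition on the coins used in each batch and on the memory states after the first $T$ batches. None of these depends on $g$. The $z_i$ are now independent and uniform on sets $A_i$, of densities $\alpha_i$ say, and the output is a function of $g+z$. Given the coins, the sequence of states has probability $\prod_i\alpha_i$. There are at most $2^{ST}$ sequences, so $\prod_i\alpha_i\ge2^{-(S+1)T}$ except with probability $2^{-T}$. Assume this inequality holds.

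Let $a_i(\gamma)$ be the mean of $(-1)^{\gamma\cdot u}$ over $u\in A_i$. Call $\gamma$ *large* if $\sum_ia_i(\gamma)^2\ge T/2$. Chang's inequality [11] states that $\sum_{\gamma\in\Gamma}a_i(\gamma)^2\le2\ln(1/\alpha_i)$ for every linearly independent set $\Gamma$. Summing over $i$, we find that the large vectors span a space of dimension at most $4\ln2\cdot(S+1)\le3(S+1)$. Let the rows of $\Phi$ be a basis of this space.

If $\gamma$ is not large, then $\prod_ia_i(\gamma)^2\le2^{-T}$ by the AM-GM inequality. If $\Phi v=0$, then the distributions of $z$ and $z+v$ have the same Fourier coefficient at every large $\gamma$. By Parseval's identity and Cauchy-Schwarz, their total variation distance is at most $2^{(m-T)/2}=2^{-m}$.

The decoder therefore picks any $g'$ with $\Phi g'=\Phi g$, draws $z$ from its conditional distribution, and finishes the run on the batch $g'+z$. □

### 4.2 Random Layers Hide Long Edges

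Fix a matrix $\Phi$ over $\mathbb F_2$ with $R$ rows. The *span* of a set of pairs is the span of the corresponding columns $\phi_e$ of $\Phi$. Suppose $b\le n/6$, and put

$$\ell=\lfloor n/(2b)\rfloor,\qquad w=\big\lfloor b/\lceil3\lg n\rceil\big\rfloor .$$

A *layout* is a uniformly random sequence of disjoint node sets $C,B_1,\dots,B_\ell$ with $|C|=\lfloor n/2\rfloor$ and $|B_i|=b$. Let

$$A=\binom C2\ \cup\ \bigcup_{i<\ell}\binom{B_i\cup B_{i+1}}2 .$$

**Lemma 5.** *Suppose $w\ge3$. For a random layout and uniformly random $s\in B_1$ and $t\in B_\ell$,*

$$\mathbb P[\phi_{st}\notin\operatorname{span}A]\le\frac{8R}{n(w-1)}+\frac1n .$$

*Proof.* Let $U=V\setminus C$. We find a set $D$ containing most pairs in $U$, such that the column of a pair in $D$ can be rewritten through almost any layer using only pairs in $D$. We then apply this one layer at a time.

*Step 1: small cliques add little rank.* For $X\subseteq U$, let $\Delta(X)$ be the dimension that $\binom X2$ adds to the span of $\binom C2$. We claim that, over the choice of $C$ and a uniformly random $w$-subset $X$ of $U$,

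$$\mathbb E[\Delta(X)]\le2wR/n.\tag{2}$$

Put $k=\lfloor|C|/w\rfloor+1\ge n/(2w)$. Choose random disjoint $w$-subsets $X_1,\dots,X_{k-1}$ of $C$, and let $X_k=X$. These $k$ sets are exchangeable. Let $\Delta_i$ be the dimension that $\binom{X_i}2$ adds to the span of the other $k-1$ cliques. Then $\sum_i\Delta_i\le R$ and $\Delta(X)\le\Delta_k$, which proves (2).

*Step 2: discarding pairs.* Fix $C$, and start with $D=\binom U2$. Say that a set $Y\subseteq U\setminus\{u,v\}$ *explains* $uv\in D$ if $\phi_{uv}$ lies in the span of

$$\binom C2\ \cup\ \left(\Big(D\cap\binom{Y\cup\{u,v\}}2\Big)\setminus\{uv\}\right).$$

Call $uv$ *loose* if a uniformly random $Y$ of size $w-2$ explains it with probability below $1/2$. While $D$ contains a loose pair, remove the first one. This resembles the removal of weakly connected edges in [5]. Let $\beta$ be the fraction of pairs removed.

For a $w$-set $X\subseteq U$, consider the removed pairs $uv\subseteq X$ that were not explained by $X\setminus\{u,v\}$ at the time of their removal. The column of each such pair lies outside the span of $\binom C2$ and the pairs in $X$ removed after it. So there are at most $\Delta(X)$ of them. For a random $X$, their expected number is at least $\frac12\beta\binom w2$. Averaging over $C$ and using (2),

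$$\mathbb E[\beta]\le\frac{8R}{n(w-1)}.\tag{3}$$

From now on $D$ denotes the final set, which depends only on $\Phi$ and $C$.

*Step 3: amplification.* Let $uv\in D$. Draw $\lceil3\lg n\rceil$ independent $(w-2)$-subsets of $U\setminus\{u,v\}$, and pad their union randomly to a $b$-subset of $U\setminus\{u,v\}$. By symmetry the result is uniformly distributed. No pair of $D$ is loose, and a superset of an explaining set also explains. Hence a uniformly random $b$-subset of $U\setminus\{u,v\}$ explains $uv$ except with probability $n^{-3}$.

*Step 4: crossing the layers.* Let $2\le i<\ell$. Conditioned on $u\in B_1$ and $v\in B_{i+1}$, the layer $B_i$ is a uniformly random $b$-subset of $U\setminus\{u,v\}$. So, except with probability $\ell b^2n^{-3}\le1/n$, every such layer $B_i$ explains every pair of $D$ between $B_1$ and $B_{i+1}$. Assume this event.

We show by induction on $i\ge2$ that every pair of $D$ between $B_1$ and $B_i$ has its column in the span of $A$. For $i=2$ these pairs belong to $A$. Now take $uv\in D$ with $u\in B_1$ and $v\in B_{i+1}$. Its explanation by $B_i$ uses only three kinds of pairs:

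- pairs inside $C$, which belong to $A$;
- pairs inside $B_i\cup\{v\}$, which belong to $A$;
- pairs of $D$ between $u$ and $B_i$, which are covered by the induction hypothesis.

This completes the induction. Finally, given $C$, the pair $st$ is uniform in $\binom U2$, so it lies outside $D$ with probability $\beta$. The lemma follows from (3). □

*Proof of Theorem 5.* Andoni et al. [3] proved that, for $\epsilon\ge n^{-1/2}$, any summary of an unweighted graph that approximates all cuts within $1\pm\epsilon$ with probability $3/4$ needs $\Omega(\epsilon^{-2}n)$ bits. This gives the first term. That term dominates when $\epsilon<n^{-1/4}$, so assume $\epsilon\ge n^{-1/4}$. Put

$$N=\lfloor(100\epsilon)^{-2}\rfloor,\qquad b=\lfloor(nN)^{1/3}/2\rfloor,$$

and define $\ell$ and $w$ as above. Then $1\le N\le\sqrt n$ and $b\le\sqrt n/2$. For large $n$ we also have $N\le b^2$, $w\ge3$ and $\ell-1\ge n/(4b)$.

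Suppose for a contradiction that the algorithm uses $S$ bits with $3(S+1)\le n(w-1)/800$. Take $\Phi$ from Lemma 4. Independently choose a layout and a uniformly random set $J$ of $N$ pairs between $B_1$ and $B_\ell$. Form $G$, with indicator vector $g$, by including each pair of $A\cup J$ independently with probability $1/2$. Let $Y$ be the number of edges of $G$ in $J$.

*A sparsifier estimates $Y$.* Let $x$ equal $(i-1)/(\ell-1)$ on $B_i$ and zero elsewhere. Then $x^TL_Gx=Y+Z$, where $Z$ is the number of edges between consecutive layers divided by $(\ell-1)^2$. We have

$$Z\le\frac{b^2}{\ell-1}\le\frac N2,\qquad \operatorname{Var}Z=\frac{b^2}{4(\ell-1)^3}=o(N).$$

Thus $|Z-\mathbb EZ|\le\sqrt N/200$ with probability $1-o(1)$. An $\epsilon$-spectral sparsifier $H$ estimates $x^TL_Gx$ within $3\epsilon N/2\le3\sqrt N/200$. Consequently $\hat Y=x^TL_Hx-\mathbb EZ$ satisfies

$$\mathbb P\big[|\hat Y-Y|\le\sqrt N/50\big]\ge3/4-o(1).\tag{4}$$

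*The sketch does not.* Let $J'$ consist of the pairs of $J$ whose columns lie in the span of $A$. By Lemma 5 and Markov's inequality, $|J'|\ge N/2$ with probability at least $0.98-2/n$. Condition on $\Phi$, the decoder's coins, the layout and $J$, with $|J'|\ge N/2$. Condition also on the entries of $g$ in $J\setminus J'$.

The vector $\sum_{e\in A}g_e\phi_e$ is uniform on the span of $A$, and adding columns from $J'$ does not change its distribution. Hence $\Phi g$, and therefore $\hat Y$, is independent of the entries of $g$ in $J'$. Given $\hat Y$, the variable $Y$ is a constant plus a binomial variable with $|J'|$ fair trials. It takes each value with probability at most $\min\{1/2,\sqrt{2/N}\}$.

An interval of length $\sqrt N/25$ contains at most one integer if $\sqrt N<25$, and at most $2\sqrt N/25$ integers otherwise. In both cases it contains $Y$ with probability at most $1/2$. The probability in (4) is therefore at most $0.52+o(1)$, a contradiction.

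We conclude that $S=\Omega(nw)=\Omega(\epsilon^{-2/3}n^{4/3}/\log n)$. □

## 5 Conclusions

Counting separately the cut edges at the endpoints of an edge lowers the overhead of connectivity-based spectral sparsification from $n^{2/3}$ to $n^{1/3}$. For constant $\epsilon\le1/100$, no one-pass algorithm for XOR streams does better by more than polylogarithmic factors.

Two questions remain open. Our lower bound uses streams of length up to $n^4$, and we do not know how short the streams can be made. We have also proved no lower bound that grows with $W$, so it remains to decide whether the term $\epsilon^{-1}nW$ in Theorem 4 is necessary when $1/\epsilon<W<(\epsilon n)^{1/3}$.
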